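# A Short Proof of the Sample Complexity and Landscape Theorems for Quadratic Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thaker, Dasarathy and Nedić studied the recovery of a vector in $\mathbb C^n$ from $O(n)$ quadratic measurements with Hermitian Gaussian matrices. Their main results say that the measurement map is a near-isometry, and that the least-squares loss is a strict saddle function with no spurious local minima. We give a short, self-contained proof of both. The isometry follows from a five-point finite difference identity, with no covering net. The landscape theorem follows by evaluating the Hessian along the solution itself, with its phase chosen to make it orthogonal to the current point in $\mathbb R^{2n}$. The only concentration inequality used is the chi-squared tail bound.

## I. Introduction

Systems of quadratic equations model phase retrieval, state estimation in power networks, and several problems in distance geometry. Given Hermitian matrices $A_1,\dots,A_m$ and measurements $c_i=\mathbf z^*A_i\mathbf z$ of an unknown $\mathbf z\in\mathbb C^n$, the *quadratic feasibility problem* is
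$$\text{find }\mathbf x\in\mathbb C^n\quad\text{with}\quad \mathbf x^*A_i\mathbf x=c_i,\qquad i=1,\dots,m. \tag{P1}$$

Thaker, Dasarathy and Nedić [1] consider Gaussian $A_i$ with $m>Cn$. Their first theorem says that the solution is stably determined up to a phase. Their second says that the associated $\ell_2$-loss, although nonconvex, has only global minima and strict saddles as critical points.

This paper proves both theorems from two observations. First, a quartic form that is large at one point of the unit ball is large on a set of which five translates cover the ball. Fubini's theorem then turns concentration at each fixed point into uniform concentration. Second, the solutions of (P1) contain a whole circle $\{e^{\mathsf i\theta}\mathbf z\}$, so for any $\mathbf x$ we may assume that $\mathbf x^*\mathbf z$ is purely imaginary. With this choice, the bound on the curvature along $\mathbf z$ reduces to $2ab\le a^2+b^2$.

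Section II fixes notation and summarizes the results, and Section III compares the argument with earlier ones. Section IV proves the isometry theorem and Section V the landscape theorem. The appendices contain the standard tail bound and an optional refinement of the constants.

## II. Main Results

### A. Notation

We write $\mathsf i=\sqrt{-1}$ and regard $\mathbb C^n$ as $\mathbb R^{2n}$ with the real inner product $\langle\mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^*\mathbf v)$. Gradients and Hessians are the ordinary real ones. Passing to the Wirtinger derivatives of [1] changes gradient norms and Hessian eigenvalues only by absolute factors.

For Hermitian matrices, $\langle A,X\rangle=\operatorname{tr}(AX)$. Following [1], set
$$[[\mathbf u,\mathbf v]]=\mathbf u\mathbf v^*+\mathbf v\mathbf u^*,\qquad d(\mathbf x,\mathbf y)=\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_F,\qquad \mathcal M_{\mathcal A}(\mathbf x)=(\mathbf x^*A_i\mathbf x)_{i=1}^m .$$
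Thus $d(\mathbf x,\mathbf y)=0$ exactly when $\mathbf x$ and $\mathbf y$ agree up to a phase. We also write
$$q(X)=\frac1m\sum_{i=1}^m\langle A_i,X\rangle^2 .$$

A *Hermitian Gaussian matrix* has $\mathcal N(0,1)$ entries on the diagonal and $\mathcal N(0,\frac12)+\mathsf i\,\mathcal N(0,\frac12)$ entries above it, with all these real Gaussians independent. This is the model used in the proofs of [1].

### B. Main Results

**Theorem 1 (sketch).** *For independent Hermitian Gaussian $A_i$ and $m>Cn$, with high probability $m^{-1/2}\mathcal M_{\mathcal A}$ preserves all distances $d(\mathbf x,\mathbf y)$ up to a factor close to one.*

The second result concerns the least-squares form of (P1):
$$\min_{\mathbf x\in\mathbb C^n}f(\mathbf x),\qquad f(\mathbf x)=\frac1m\sum_{i=1}^m(\mathbf x^*A_i\mathbf x-c_i)^2=q(\mathbf x\mathbf x^*-\mathbf z\mathbf z^*). \tag{P2}$$

**Theorem 2 (sketch).** *Under the same assumptions, with high probability $f$ is a strict saddle function, and each of its local minima equals $\mathbf z$ up to a phase.*

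As in the proofs of [1], $C$ depends on the permitted failure probability $\xi$. The formal statements below need only $m\gtrsim n+\log(1/\xi)$. They hold for all $\mathbf z$ simultaneously, and they give explicit strict saddle parameters at every accuracy $\gamma>0$.

## III. Related Work

The argument in [1] combines entrywise moment computations, a covering of the sphere, Wirtinger calculus, and a second concentration bound for a cross term in the Hessian. We use none of its lemmas.

The simplest self-contained route we know in the literature is to adapt two results on real matrix sensing.

- Candès and Plan [2, Theorem 2.3] prove restricted isometry. They build a net of the low-rank matrices from nets for the three factors of the singular value decomposition, and take a union bound. They then leave the net by splitting the approximation error into low-rank pieces and bootstrapping. Here the construction of the net and the passage from it to the whole set are both replaced by the identity (1).
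- Ge, Jin and Zheng [3, Lemmas 6 and 7, Theorem 8] deduce the landscape. They align $\mathbf z$ with $\mathbf x$, rearrange the Hessian along $\Delta=\mathbf x-\mathbf z$, and use two inequalities comparing $\Delta$ with $d(\mathbf x,\mathbf z)$. Our proof of Theorem 2 needs neither $\Delta$ nor these inequalities. It subtracts one directional derivative from another and applies $2ab\le a^2+b^2$.

Restricted isometry can also be derived from Gordon's comparison theorem [4], Gaussian concentration and a bound on the norm of a Gaussian matrix, but those results then carry the difficulty. Sharp isometry thresholds for the landscape are found in [5], [6]. McRae [7], [8] works under weaker assumptions than restricted isometry and includes the complex case. These papers address more general or sharper questions. Our constants are not optimized, and our choice of phase has no analogue for real vectors.

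Several ingredients have precedents. At critical points, identity (5) is a variant of the Hessian computation of Bhojanapalli, Neyshabur and Srebro [9]. Sun, Qu and Wright [10] use the *aligned* solution as a direction of negative curvature in one region of the phase retrieval landscape. The component of $\mathbf z$ orthogonal to $\mathbf x$ is central in [5], and at a nonzero critical point our direction agrees with its complex analogue up to a null vector of the Hessian. Diagonalizing $\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$ is standard in phase retrieval [11].

Recovering one value of a polynomial from its values at random points by finite differences is the classical self-correction idea [12]. That a polynomial is large on a set of substantial measure is the content of Remez-type inequalities [13]. Moment methods also bound suprema of polynomials without nets [14], [15]. What we contribute is the use of Lemma 2 and of the orthogonal phase to obtain the short proof below.

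## IV. Properties of the Quadratic Mapping

Throughout this section the $A_i$ are independent Hermitian Gaussian matrices. We begin with a single fixed matrix.

**Lemma 1.** *For every Hermitian $X$ and $0<t<1$,*
$$\mathbb P\big(\,|q(X)-\|X\|_F^2|>t\|X\|_F^2\,\big)\le 2e^{-mt^2/8}.$$

This is the usual chi-squared bound, and Appendix A recalls its proof. The next lemma takes the place of a covering argument.

**Lemma 2.** *Let $P$ be a homogeneous polynomial of degree four on $\mathbb R^N$ with random real coefficients. For every $\epsilon>0$,*
$$\mathbb P\Big(\max_{\|w\|\le1}|P(w)|>\epsilon\Big)\le 5\cdot3^N\sup_{\|v\|\le3}\mathbb P\big(|P(v)|>\epsilon\big).$$

*Proof.* The polynomial $t\mapsto P(v+tw)$ has degree at most four, and its $t^4$ coefficient is $P(w)$. Taking its fourth difference gives
$$24P(w)=P(v-2w)-4P(v-w)+6P(v)-4P(v+w)+P(v+2w). \tag{1}$$
Let $B$ be the closed unit ball and $S=\{v\in3B:|P(v)|>\epsilon\}$. Suppose $|P(w)|>\epsilon$ for some $w\in B$. For every $v\in B$, one of the five points on the right of (1) lies in $S$, since otherwise $24|P(w)|\le16\epsilon$. So five translates of $S$ cover $B$, and $\operatorname{vol}S\ge\frac15\operatorname{vol}B$.

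By Markov's inequality and Fubini's theorem, this last event has probability at most
$$\frac{5\,\mathbb E\operatorname{vol}S}{\operatorname{vol}B}=\frac5{\operatorname{vol}B}\int_{3B}\mathbb P\big(|P(v)|>\epsilon\big)\,dv .$$
Since $\operatorname{vol}(3B)=3^N\operatorname{vol}B$, the lemma follows. ∎

**Theorem 1.** *Let $\delta,\xi\in(0,1)$ and*
$$m\ge 2^{18}\delta^{-2}\big(5n+\log(10/\xi)\big). \tag{2}$$
*With probability at least $1-\xi$, for all $\mathbf x,\mathbf y\in\mathbb C^n$,*
$$(1-\delta)\,d(\mathbf x,\mathbf y)^2\le q(\mathbf x\mathbf x^*-\mathbf y\mathbf y^*)\le(1+\delta)\,d(\mathbf x,\mathbf y)^2. \tag{3}$$

The middle term is $\frac1m\|\mathcal M_{\mathcal A}(\mathbf x)-\mathcal M_{\mathcal A}(\mathbf y)\|_2^2$, so this is the stability theorem of [1], with constants $\sqrt{m(1\mp\delta)}$. Condition (2) holds whenever $m>Cn$ with $C=2^{18}\delta^{-2}(5+\log(10/\xi))$.

*Proof.* Consider the quartic form
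$$P(\mathbf u,\mathbf v)=q(\mathbf u\mathbf u^*-\mathbf v\mathbf v^*)-\|\mathbf u\mathbf u^*-\mathbf v\mathbf v^*\|_F^2$$
on $\mathbb C^n\times\mathbb C^n=\mathbb R^{4n}$. On the ball of radius $3$ we have $\|\mathbf u\mathbf u^*-\mathbf v\mathbf v^*\|_F\le\|\mathbf u\|^2+\|\mathbf v\|^2\le9$. At each point of that ball, Lemma 1 with $t=\delta/162$ therefore gives
$$\mathbb P(|P(\mathbf u,\mathbf v)|>\delta/2)\le2\exp(-2^{-18}\delta^2m).$$
By Lemma 2, $|P|\le\delta/2$ on the whole unit ball, except with probability at most $10\cdot81^n\exp(-2^{-18}\delta^2m)\le\xi$. By homogeneity we then have, for all $\mathbf u,\mathbf v$,
$$|P(\mathbf u,\mathbf v)|\le\tfrac\delta2\big(\|\mathbf u\|^2+\|\mathbf v\|^2\big)^2\le\delta\big(\|\mathbf u\|^4+\|\mathbf v\|^4\big). \tag{4}$$

The matrix $X=\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$ satisfies $-\mathbf y\mathbf y^*\preceq X\preceq\mathbf x\mathbf x^*$, so it has at most one positive and at most one negative eigenvalue. By the spectral theorem, $X=\mathbf u\mathbf u^*-\mathbf v\mathbf v^*$ with $\mathbf u^*\mathbf v=0$. For this pair $\|\mathbf u\|^4+\|\mathbf v\|^4=\|X\|_F^2$, and (4) is exactly (3). ∎

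## V. The Non-convex Loss and Its Optimization Landscape

We use the definition from [1], with the direction of negative curvature required to be a unit vector.

**Definition 1.** For $\beta,\zeta,\gamma>0$, the function $f$ is *$(\beta,\zeta,\gamma)$-strict saddle* if every $\mathbf x\in\mathbb C^n$ satisfies at least one of the following:

1. $\|\nabla f(\mathbf x)\|\ge\beta$;
2. $\langle\nabla^2f(\mathbf x)\mathbf h,\mathbf h\rangle\le-\zeta$ for some unit vector $\mathbf h$;
3. $d(\mathbf x,\mathbf w)\le\gamma$ for some $\mathbf w$ with $\nabla f(\mathbf w)=0$ and $\nabla^2f(\mathbf w)\succeq0$.

**Theorem 2.** *Let $A_1,\dots,A_m$ be independent Hermitian Gaussian matrices, let $\xi\in(0,1)$, and let $m$ satisfy (2) with $\delta=1/6$. With probability at least $1-\xi$, the following hold for every $\mathbf z\in\mathbb C^n$.*

1. *For every $\gamma>0$, the function $f$ is $\big(\frac{\gamma^2}{2\rho},\frac{\gamma^2}{2\rho^2},\gamma\big)$-strict saddle, where $\rho=\sqrt{\|\mathbf z\|^2+\gamma}$.*
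2. *Every local minimum $\mathbf w$ of $f$ has $d(\mathbf w,\mathbf z)=0$.*

*Proof.* By Theorem 1 we may assume (3) with $\delta=1/6$. Fix $\mathbf x$ and put $d=d(\mathbf x,\mathbf z)$. Multiplying $\mathbf z$ by a phase changes neither $f$ nor $d$, so we take $\mathbf x^*\mathbf z$ to be purely imaginary. Then $(\mathbf x^*\mathbf z)^2=-|\mathbf x^*\mathbf z|^2$, and
$$\|[[\mathbf x,\mathbf z]]\|_F^2=2\|\mathbf x\|^2\|\mathbf z\|^2+2\operatorname{Re}\big((\mathbf x^*\mathbf z)^2\big)\le\|\mathbf x\|^4+\|\mathbf z\|^4-2|\mathbf x^*\mathbf z|^2=d^2 .$$

Let $r_i=\mathbf x^*A_i\mathbf x-\mathbf z^*A_i\mathbf z$. The $i$th residual at $\mathbf x+t\mathbf h$ is $r_i+t\langle A_i,[[\mathbf x,\mathbf h]]\rangle+t^2\,\mathbf h^*A_i\mathbf h$. Squaring and averaging, with $\mathbf h=\mathbf z$ and then $\mathbf h=\mathbf x$, gives
$$\langle\nabla^2f(\mathbf x)\mathbf z,\mathbf z\rangle=2q([[\mathbf x,\mathbf z]])+\frac4m\sum_i r_i\,\mathbf z^*A_i\mathbf z,\qquad \langle\nabla f(\mathbf x),\mathbf x\rangle=\frac4m\sum_i r_i\,\mathbf x^*A_i\mathbf x .$$
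Subtracting,
$$\langle\nabla^2f(\mathbf x)\mathbf z,\mathbf z\rangle-\langle\nabla f(\mathbf x),\mathbf x\rangle=2q([[\mathbf x,\mathbf z]])-4f(\mathbf x). \tag{5}$$
Since $[[\mathbf x,\mathbf z]]=\mathbf a\mathbf a^*-\mathbf b\mathbf b^*$ for $\mathbf a,\mathbf b=(\mathbf x\pm\mathbf z)/\sqrt2$, the bounds (3) apply to both terms on the right. That side is thus at most $(2\cdot\frac76-4\cdot\frac56)d^2=-d^2$, and so
$$\boxed{\ \langle\nabla^2f(\mathbf x)\mathbf z,\mathbf z\rangle\le\langle\nabla f(\mathbf x),\mathbf x\rangle-d^2.\ } \tag{6}$$

At a local minimum the gradient vanishes and the Hessian is positive semidefinite, so (6) forces $d=0$. This proves statement 2.

For statement 1, if $d\le\gamma$ then condition 3 of Definition 1 holds with the global minimum $\mathbf w=\mathbf z$. It remains to treat $d>\gamma$ and $\|\nabla f(\mathbf x)\|<\gamma^2/(2\rho)$. The triangle inequality gives
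$$\|\mathbf x\|^2=\|\mathbf x\mathbf x^*\|_F\le\|\mathbf z\|^2+d\le(\rho d/\gamma)^2,$$
so $\langle\nabla f(\mathbf x),\mathbf x\rangle\le\gamma d/2\le d^2/2$. By (6), $\langle\nabla^2f(\mathbf x)\mathbf z,\mathbf z\rangle\le-\gamma^2/2$. In particular $\mathbf z\ne0$, and since $\|\mathbf z\|\le\rho$, condition 2 holds with $\mathbf h=\mathbf z/\|\mathbf z\|$. ∎

This completes the proof of both theorems of [1]. Inequality (6) also yields the scaling obtained for real matrix sensing in [3], in which the gradient threshold is linear in $\gamma$ and the curvature does not depend on $\gamma$.

**Corollary 1.** *If (3) holds with $\delta=1/6$, then for all $\mathbf z\ne0$ and $\gamma>0$ the function $f$ is $\big(\gamma\|\mathbf z\|/6,\ \|\mathbf z\|^2/4,\ \gamma\big)$-strict saddle.*

The proof is in Appendix B. Using Theorem 2 when $\|\mathbf z\|^2\le\gamma$ and Corollary 1 otherwise, one also gets the parameters $(\gamma^{3/2}/6,\ \gamma/4,\ \gamma)$, which do not depend on $\mathbf z$.

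## Appendix A: The Tail Bound

*Proof of Lemma 1.* The case $X=0$ is trivial, so scale to $\|X\|_F=1$. For a Hermitian Gaussian matrix $A=(a_{jk})$, the variable
$$g=\langle A,X\rangle=\sum_j a_{jj}X_{jj}+2\sum_{j<k}\operatorname{Re}\big(a_{jk}\overline{X_{jk}}\big)$$
is a centered Gaussian with variance $\sum_jX_{jj}^2+2\sum_{j<k}|X_{jk}|^2=1$. For $|\lambda|\le1/4$,
$$\log\mathbb E\,e^{\lambda(g^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)=\sum_{k\ge2}\frac{(2\lambda)^k}{2k}\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .$$
By independence and Markov's inequality with $\lambda=\pm t/4$, each tail of $q(X)-1$ beyond $t$ has probability at most $\exp(mt^2/8-mt^2/4)=e^{-mt^2/8}$. ∎

## Appendix B: Sharper Landscape Parameters

*Proof of Corollary 1.* As in Theorem 2, only points with $d=d(\mathbf x,\mathbf z)>\gamma$ and $\|\nabla f(\mathbf x)\|<\gamma\|\mathbf z\|/6$ need attention. Write $\mathbf g=\nabla f(\mathbf x)$ and $H=\nabla^2f(\mathbf x)$. Choose the phase of $\mathbf z$ so that $\mathbf x^*\mathbf z=\mathsf is$ with $s\ge0$, and set $\mathbf h=\mathbf z-\mathsf i\mathbf x$. This vector is nonzero because $d>0$.

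Phase invariance of $f$ gives $\nabla f(e^{\mathsf i\theta}\mathbf x)=e^{\mathsf i\theta}\mathbf g$, and differentiating at $\theta=0$ gives $H(\mathsf i\mathbf x)=\mathsf i\mathbf g$. Hence, by (6) and $\mathbf x+\mathsf i\mathbf z=\mathsf i\mathbf h$,
$$\langle H\mathbf h,\mathbf h\rangle=\langle H\mathbf z,\mathbf z\rangle+2\langle\mathbf g,\mathsf i\mathbf z\rangle+\langle\mathbf g,\mathbf x\rangle\le2\langle\mathbf g,\mathsf i\mathbf h\rangle-d^2 .$$
Also $\|\mathbf h\|^2=\|\mathbf x\|^2+\|\mathbf z\|^2-2s$ and $\|\mathbf z\|^2\le\|\mathbf x\|^2+\|\mathbf z\|^2+2s$, so
$$\|\mathbf h\|^2\|\mathbf z\|^2\le(\|\mathbf x\|^2+\|\mathbf z\|^2)^2-4s^2\le2d^2 .$$
Therefore $2\|\mathbf g\|\|\mathbf h\|\le\frac{\sqrt2}{3}\gamma d\le d^2/2$, and
$$\langle H\mathbf h,\mathbf h\rangle\le-\tfrac12d^2\le-\tfrac14\|\mathbf z\|^2\|\mathbf h\|^2 .$$
Condition 2 of Definition 1 holds with the unit vector $\mathbf h/\|\mathbf h\|$. ∎
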